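# An Arrhenius Law for Training Schrödinger–Föllmer Samplers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Schrödinger–Föllmer sampler reaches its target at time one, but its drift must first be learned from its own trajectories. We determine how long this takes on multimodal targets. Our model of training is clipped gradient descent over all bounded drifts, with exact gradients and in fixed dimension. Let the target be proportional to $e^{-U/\gamma}$, where $\gamma$ is the diffusion coefficient and $U-|x|^2/2$ is Lipschitz. As $\gamma\to0$, the worst initial drift needs $e^{(\Delta+o(1))/\gamma}$ iterations, where $\Delta$ is the energy barrier that governs the relaxation of Langevin dynamics. From the zero drift, the exponent also obeys a bound that does not involve barrier heights. For a symmetric Gaussian mixture with component variance $\gamma$, we prove that inner modes screen outer ones and find the exact exponent. For arbitrary bounded drifts, $\Delta$ is also the sharp exponent at which a small log-variance loss rules out mode collapse.

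## 1 Introduction

Sampling by stochastic control replaces a Markov chain run to equilibrium with a diffusion that is driven onto the target at a fixed time (Dai Pra, 1991; Tzen and Raginsky, 2019). Vargas et al. (2021) turned this into a method for Bayesian inference, the neural Schrödinger–Föllmer sampler (N-SFS), and Zhang and Chen (2022) developed a similar method concurrently. The appeal is greatest for multimodal posteriors. Langevin dynamics needs a time exponential in the energy barrier, whereas the controlled diffusion always stops at $t=1$.

This comparison leaves out the cost of learning the drift. Vargas et al. (2021, Section 4.5) report that N-SFS fits two distant modes of a Gaussian mixture, yet misses the same two modes once a nearer pair is added. They attribute this to a lack of exploration. Their experiment raises a basic question: does a finite-time sampler remove metastability, or does it move it from sampling into training?

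We answer this for a nonparametric model of N-SFS training. The drift ranges over all vector fields bounded by a constant, gradients are exact, updates are clipped, and the dimension is fixed.

**Contributions:** For the low-temperature targets of Definition 1 we prove the following.

- The worst-case training time has exactly the Arrhenius exponent of Langevin dynamics (Theorem 1). No convexity or nondegeneracy of the wells is assumed.
- A drift that is uniformly close to optimal for some of the modes stays close for exponentially many iterations (Theorem 2). This bound is non-asymptotic, and also applies to posteriors with a fixed Gaussian prior.
- From the zero drift, the exponent is bounded in terms of the radius of a sublevel set, however high the barriers are (Theorem 3).
- For any bounded drift, however it was parametrised or trained, we find the exponent at which the log-variance loss certifies accuracy (Theorem 4).
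- We prove an asymptotic version of the inner and outer mode experiment, with its exact exponent (Corollary 2).

### 1.1 Notation

Fix $M>0$ and let $\mathcal U$ be the set of Borel drifts $u:[0,1]\times\mathbb R^d\to\mathbb R^d$ with $|u|\le M$. We write $\mathbb Q^u$ for the path law of

$$d\Theta_t=u(t,\Theta_t)\,dt+\sqrt\gamma\,dB_t,\qquad \Theta_0=0,$$

and $\rho^u_t$ for the density of $\Theta_t$. Expectations are $\mathbb E^u$, or $\mathbb E^u_{t,x}$ when the process starts from $x$ at time $t$. The zero drift is $\mathbf 0$, and $\mathbb W^\gamma=\mathbb Q^{\mathbf 0}$. The heat semigroup $Q^\gamma_t$ is convolution with $\mathcal N(0,\gamma tI)$. The closed centred ball of radius $r$ is $\mathsf B_r$, and $\Pi_M$ is the projection onto $\mathsf B_M$.

Constants $c,C>0$ may change from line to line. They depend only on $d$, $M$, the learning-rate exponent $k$ of Definition 3 and, when one is given, the landscape of Definition 1. Throughout, $\gamma$ is sufficiently small. Neither this threshold nor any $o(1)$ term depends on the drift.

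### 1.2 Schrödinger–Föllmer Processes at Low Temperature

An $M$-Lipschitz terminal cost $g$ defines a target $\pi\propto e^{-g/\gamma}\mathcal N(0,\gamma I)$. This is the posterior for a Gaussian prior and negative log-likelihood $g/\gamma$. Its Föllmer drift is

$$u^*=-\nabla V^*,\qquad V^*(t,\cdot)=-\gamma\ln Q^\gamma_{1-t}e^{-g/\gamma}.$$

We have $|u^*|\le\operatorname{Lip}(g)$. The law $\mathbb Q^*=\mathbb Q^{u^*}$ is proportional to $e^{-g(\Theta_1)/\gamma}\,\mathbb W^\gamma$ and has terminal marginal $\pi$.

**Definition 1** (Landscape). A landscape is a family of $L$-Lipschitz costs $g=g_\gamma$, with $0<5L\le M$, that converges locally uniformly to a function $g_0$ as $\gamma\to0$. Its potential is $U(x)=\frac12|x|^2+g_0(x)$, and $\mathcal Z$ is the set of global minimisers of $U$.

When $g_\gamma=g_0$ the target is $\pi\propto e^{-U/\gamma}$. Dependence on $\gamma$ is allowed in order to include Gaussian mixtures.

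**Definition 2** (Critical depth). Let $b(x,z)$ be the infimum, over continuous curves from $x$ to $z$, of the maximum of $U$ along the curve. The critical depth is

$$\Delta=\sup_{x\in\mathbb R^d,\ z\in\mathcal Z}\{b(x,z)-U(x)\}.$$

Under standard smoothness and growth conditions, the Langevin diffusion for $e^{-U/\gamma}$ has relaxation time $e^{(\Delta+o(1))/\gamma}$ (Holley, Kusuoka and Stroock, 1989; Miclo, 1992). We use this fact only to interpret our results.

#### 1.2.1 Policy Gradients

Training the drift is a policy gradient method. The closest analysis we know is by Zhou and Lu (2023). They prove global convergence of the $L^2$ gradient flow for controlled diffusions on a torus, at a fixed noise level and under regularity assumptions.

For Markov decision processes, convergence bounds involve the mismatch between the states that are explored and those visited by the optimal policy (Kakade and Langford, 2002; Agarwal et al., 2021). Specially constructed instances can take exponential time (Li et al., 2023). We borrow the performance difference identity, conservative updates and restart distributions from Kakade and Langford. Our new step is to show that a nearly stationary policy must itself explore, and to compute how far.

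#### 1.2.2 Mode Collapse

Soletskyi, Gabrié and Loureiro (2024) analyse mode collapse in variational inference with Gaussian mixture models. He et al. (2025) find empirically that fitting a diffusion model to the output of parallel tempering is more efficient than most neural samplers. Del Bono et al. (2026) study critical slowing down in training by score matching. We know of no earlier result identifying the exponential training time of a control-based sampler on general multimodal landscapes.

## 2 Stochastic Control Formulation of Training

The cost-to-go of a drift and the training objective are

$$V^u(t,x)=\mathbb E^u_{t,x}\Big[\int_t^1\tfrac12|u(r,\Theta_r)|^2dr+g(\Theta_1)\Big],\qquad J(u)=V^u(0,0).$$

Up to an additive constant, $J$ is $\gamma$ times the N-SFS objective, and $J(u)-J(u^*)=\gamma D_{\rm KL}(\mathbb Q^u\|\mathbb Q^*)$. Its first variation is

$$\frac{\delta J}{\delta u}=\rho^u\,(u+\nabla V^u).$$

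The factor $\rho^u$ expresses that the drift is only corrected where the current sampler goes.

**Definition 3** (On-policy training). Fix $k\ge0$ and a learning rate $\eta\in[\gamma^k,\gamma^{-k}]$. Starting from $u_0\in\mathcal U$, set

$$u_{n+1}=u_n-\alpha_n(u_n-\bar u_n),\qquad \alpha_n=\min\{1,\eta\rho^{u_n}\},\qquad \bar u_n=\Pi_M(-\nabla V^{u_n}).\tag{1}$$

The training time is $T_\gamma(u_0)=\min\{n\ge1:D_{\rm KL}(\mathbb Q^{u_n}\|\mathbb Q^*)\le\frac18\}$.

This is the gradient step $u_n-\eta\,\delta J/\delta u$ with two safeguards: the local step size is capped at one, and $\nabla V^{u_n}$ is clipped. Together they keep the iterates in $\mathcal U$. The Föllmer drift is a fixed point.

### 2.1 Theoretical Guarantees for On-Policy Training

**Theorem 1** (Arrhenius law). *For every landscape the following hold.*

*(i) If $s>\Delta$ and $\gamma$ is small, then $D_{\rm KL}(\mathbb Q^{u_n}\|\mathbb Q^*)\le C\gamma$ for every $u_0\in\mathcal U$ and every $n\ge e^{s/\gamma}$.*

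*(ii) If $0\le s<\Delta$, there are initial drifts in $\mathcal U$ for which $\|\rho_1^{u_n}-\pi\|_{\rm TV}\ge\frac12-o(1)$ uniformly over $n\le e^{s/\gamma}$.*

*Consequently,*

$$\lim_{\gamma\to0}\ \gamma\ln\sup_{u_0\in\mathcal U}T_\gamma(u_0)=\Delta .$$

The relaxation time of a Markov chain is also a worst case over initial conditions. In this sense training is, to exponential order, exactly as slow as Langevin dynamics. The slow initial drifts in (ii) are exact samplers for a version of the target in which the other wells have been filled in.

Part (i) is proved in Appendices B and C. Each update improves the cost-to-go at every point of space and time. Hence within $n$ steps some iterate has on-policy Bellman residual at most $\gamma^{-C}/n$. Such a drift cannot be improved by mixing in trajectories close to those it already produces. The entropy gained by mixing then forces it to give these neighbouring trajectories at least their Boltzmann weight. Repeating the argument carries the sampler over every pass of height less than $\gamma\ln n$.

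### 2.2 Screening by Modes Already Learned

Part (ii) follows from a stability theorem that needs no landscape. We train on a cost $g$ and compare with a second cost $\tilde g$, which describes the modes already learned. Tildes denote objects built from $\tilde g$.

**Theorem 2** (Screening). *For each $\delta\in(0,1)$ there are $C_0,\gamma_0>0$, depending only on $d,M,k,\delta$, with the following property. Let $\gamma\le\gamma_0$, let $g$ and $\tilde g$ be $M$-Lipschitz, and let $K\ge1$ and $\Lambda$ satisfy*

$$C_0K\big(K+\ln(1/\gamma)\big)\le\Lambda\le\gamma^{-2}.$$

*Suppose that*

$$\mathbb E_{\tilde\pi}\min\{1,(g-\tilde g)^2\}\le e^{-\Lambda},\qquad \sup_{t,x}\ \mathbb E^{u_0}_{t,x}\int_t^1\tfrac12|u_0-\tilde u^*|^2dr\le\gamma K .$$

*Then the iterates (1) for the cost $g$ satisfy $D_{\rm KL}(\mathbb Q^{u_n}\|\tilde{\mathbb Q}^*)\le K+1$ for all $n\le e^{(1-\delta)\Lambda}$.*

The proof is in Appendix D. After rescaling, the theorem also covers a fixed prior and a fixed diffusion coefficient as the amount of data $N$ grows.

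**Corollary 1.** *Let $f$ be $L$-Lipschitz. Suppose $\{f<\beta\}$ has two connected components that each contain a point with $f\le\beta-h$, where $h>0$. Train on $\pi\propto e^{-Nf}\mathcal N(0,I)$ with diffusion coefficient $1$, clipping level $2NL$ and $\eta\in[N^{-k},N^k]$. For each $0\le s<h$ there are initial drifts such that, as $N\to\infty$, $\|\rho^{u_n}_1-\pi\|_{\rm TV}\ge\frac12-o(1)$ uniformly over $n\le e^{sN}$.*

### 2.3 Cold Starts and Exploration

N-SFS is normally initialised at the zero drift. This can be far better than the worst case.

**Theorem 3** (Cold start). *For every landscape, with $R=\max\{|x|:U(x)\le U(0)\}$,*

$$\limsup_{\gamma\to0}\ \gamma\ln T_\gamma(\mathbf 0)\le\min\{\Delta,\,4R^2\}.$$

Take a potential on the line with global minima at $0$ and $1$ and a high ridge between them. Then $R=1$, while $\Delta$ is as large as we like. On such targets, training from scratch is exponentially faster than Langevin relaxation. It is also exponentially faster than training from the warm starts of Theorem 1(ii). The reason is that a trajectory may cross the ridge at an intermediate time, whereas the potential is only charged at $t=1$.

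Vargas et al. suggest importing exploration techniques from reinforcement learning. In fixed dimension, restarts remove the exponential cost altogether.

**Proposition 1** (Restarts). *For a landscape, replace $\alpha_n$ in (1) by any Borel weights in $[0,1]$ that are at least $\gamma^k$ on $[\gamma^3,1]\times\mathsf B_{L+1}$. Then $D_{\rm KL}(\mathbb Q^{u_n}\|\mathbb Q^*)\le C\gamma+\gamma^{-C}/n$ for every $u_0\in\mathcal U$ and $n\ge1$.*

By (K3) in Appendix A, such weights arise when a fixed fraction of the training trajectories starts uniformly in $[0,1]\times\mathsf B_{L+2}$. The exponent $C$ depends on the dimension.

## 3 Connections Between the Barrier and the Log-Variance Loss

The on-policy log-variance loss of Nüsken and Richter (2021) is

$$\mathcal L(u)=\operatorname{Var}_{\mathbb Q^u}\Big(\ln\frac{d\mathbb Q^u}{d\mathbb Q^*}\Big).$$

It can be estimated without the normalising constant, so it serves as a diagnostic as well as an objective. Variance diagnostics for importance weights are known to be unreliable in general (Chatterjee and Diaconis, 2018). The next result gives the exponent at which this one becomes conclusive. It does not involve the iteration (1), and so applies to any network whose output is bounded by $M$.

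**Theorem 4.** *For every landscape and small $\gamma$ the following hold.*

*(i) If $s>\Delta$, every $u\in\mathcal U$ with $\mathcal L(u)\le e^{-s/\gamma}$ satisfies $D_{\rm KL}(\mathbb Q^u\|\mathbb Q^*)\le C\gamma$.*

*(ii) If $0\le s<\Delta$, some $u\in\mathcal U$ has $\mathcal L(u)\le e^{-s/\gamma}$ and $\|\rho_1^u-\pi\|_{\rm TV}\ge\frac12-o(1)$.*

Some restriction on the drift is needed in (i). Conditioning $\mathbb Q^*$ to end in a single well gives an unbounded drift whose loss is exactly zero.

## 4 Inner and Outer Modes

We return to the experiment of Vargas et al. Take $d=1$ and $M\ge5$, fix $a>0$, and put

$$\pi_{\rm in}=\tfrac12\sum_\pm\mathcal N(\pm a\sqrt\gamma,\gamma),\qquad \pi_{\rm out}=\tfrac12\sum_\pm\mathcal N(\pm1,\gamma).$$

In units of the noise, the inner modes stay at distance $a$ from the origin while the outer modes recede to distance $\gamma^{-1/2}$.

**Corollary 2.** *Train from the zero drift and let $\gamma\to0$.*

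*(i) For the target $\pi_{\rm out}$, the training time is $e^{o(1/\gamma)}$.*

*(ii) For the target $\frac12\pi_{\rm in}+\frac12\pi_{\rm out}$, the training time is $e^{(1+o(1))/(8\gamma)}$. For each $s<1/8$, the sampler gives $\{|x|>1/2\}$ probability $o(1)$ throughout the first $e^{s/\gamma}$ iterations.*

Adding the inner modes lowers the critical depth from $1/2$ to $1/8$. It therefore speeds up Langevin relaxation, yet it slows down training exponentially. Part (i) uses the reflection symmetry of the target. The proof is in Appendix E.

## 5 Discussion and Future Directions

In the model studied here, a finite sampling horizon does not remove metastability in the worst case. The Langevin barrier returns, with the same exponent, in the number of training iterations. Gains are possible, and they come from the initialisation or from deliberate exploration.

Several questions remain open. Our dynamical results do not cover finite networks, gradient noise or time discretisation, and their constants depend on the dimension. From the zero drift we obtain the exact exponent in Corollary 2 but only an upper bound in general. With a fixed prior, Corollary 1 gives only the lower bound. It would be especially useful to know whether a network that extrapolates its drift into unvisited regions loses the advantage of Theorem 3.

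## Appendix A Preliminaries

In this appendix $g$ is $M$-Lipschitz and $u\in\mathcal U$. Put $t_0=\gamma^3$. We use repeatedly that, for every event $E$,

$$D_{\rm KL}(\mathbb P\|\mathbb P')\ge\mathbb P(E)\ln\frac1{\mathbb P'(E)}-\ln2.\tag{2}$$

### A.1 Value Functions

The function $V^*$ solves $\partial_tV^*+\frac\gamma2\nabla\!\cdot\!\nabla V^*=\frac12|\nabla V^*|^2$. Itô's formula gives

$$D^u(t,x):=V^u(t,x)-V^*(t,x)=\mathbb E^u_{t,x}\int_t^1\tfrac12|u-u^*|^2dr\ \in[0,2M^2].$$

Thus $D^u$ solves

$$\partial_tD^u+\tfrac\gamma2\nabla\!\cdot\!\nabla D^u+u\cdot\nabla D^u+\tfrac12|u-u^*|^2=0,\qquad D^u(1,\cdot)=0.\tag{3}$$

For bounded measurable coefficients, this solution has a bounded continuous gradient and lies in $W^{1,2}_{p,\rm loc}$ for all finite $p$. Itô's formula applies to it (Krylov, 1980).

Let $G=\|\nabla D^u\|_\infty$. Apply Duhamel's formula over a time interval of length $h=\gamma/(16M^2)$, or up to time $1$ if that comes first. Since $\|\nabla Q^\gamma_rf\|_\infty\le(\gamma r)^{-1/2}\|f\|_\infty$,

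$$G\le2\sqrt{h/\gamma}\,(MG+2M^2)+2M^2/\sqrt{\gamma h}.$$

The coefficient of $G$ on the right is $\frac12$. Hence

$$\|\nabla D^u\|_\infty+\|\nabla V^u\|_\infty\le C/\gamma.\tag{4}$$

At each $(t,x)$ define the Hamiltonian $H^u(v)=\frac12|v|^2+v\cdot\nabla V^u$. On $\mathsf B_M$ it is $C/\gamma$-Lipschitz, and its minimiser is $\bar u=\Pi_M(-\nabla V^u)$. The Bellman residual and its on-policy average are

$$a^u=H^u(u)-H^u(\bar u)\in[0,C/\gamma],\qquad A(u)=\int_{t_0}^1\!\int a^u\rho^u\,dx\,dt .$$

Let $\mathbb P$ be a path law, started from $(t,x)$, whose drift $v$ is a progressively measurable function of the path with $|v|\le M$. Itô's formula for $V^u$ gives the performance difference identity

$$\mathbb E_{\mathbb P}\Big[\int_t^1\tfrac12|v|^2dr+g(\Theta_1)\Big]-V^u(t,x)=\mathbb E_{\mathbb P}\int_t^1\big[H^u(v)-H^u(u)\big]dr.\tag{5}$$

For laws started from $(0,0)$ we call the first expectation $J(\mathbb P)$. By Girsanov's theorem, $J(\mathbb P)=\gamma D_{\rm KL}(\mathbb P\|\mathbb W^\gamma)+\mathbb E_{\mathbb P}\,g(\Theta_1)$.

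### A.2 Transition Densities

Consider unit noise and a measurable drift bounded by $M$. Over a time $h\le1$, the transition density lies between $c\,h^{-d/2}e^{-C|x-y|^2/h}$ and $Ch^{-d/2}e^{-c|x-y|^2/h}$ (Aronson, 1968). Rescale space and time by $\gamma$, and chain the lower bound over $\lceil h/\gamma\rceil$ steps. Uniformly in $u\in\mathcal U$, the transition density $p=p^u(t,x;t+h,y)$ then satisfies

$$p\ge c(\gamma h)^{-d/2}\exp\Big(-\frac C\gamma\Big(\frac{|x-y|^2}h+h\Big)\Big)\quad\text{for }h\le1,\tag{6}$$

and $p\le C(\gamma h)^{-d/2}e^{-c|x-y|^2/(\gamma h)}$ for $h\le\gamma$. With the Chapman–Kolmogorov equation these bounds give three facts.

- **(K1)** $\rho^u_t\le\gamma^{-C}$ for $t\ge t_0$.
- **(K2)** A process started uniformly in a ball of radius $\gamma^3$ has density at most $\gamma^{-C}$ at all later times.
- **(K3)** For $r\ge t_0$ and all $y$, $\int_0^r\int_{|x-y|\le1}p^u(t,x;r,y)\,dx\,dt\ge c\gamma^3$.

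**Lemma 1.** *Suppose a Borel set $\mathcal V\subset[t_0,1]\times\mathbb R^d$ satisfies $\mathbb Q^*((t,\Theta_t)\notin\mathcal V)\le\gamma^3$ for all $t\ge t_0$. Then*

$$D_{\rm KL}(\mathbb Q^u\|\mathbb Q^*)\le C\gamma+\gamma^{-C}\iint_{\mathcal V}a^u.$$

*Proof.* By (5), $J(u)-J(u^*)\le\mathbb E_{\mathbb Q^*}\int_0^1a^u\,dt$. Times before $t_0$ and points outside $\mathcal V$ contribute at most $C\gamma^2$. On $\mathcal V$ use (K1) for $u^*$. Divide by $\gamma$. ∎

## Appendix B Pointwise Improvement

Let $u_n$ be the iterates for $g$, and let $\tilde g$ be any $M$-Lipschitz cost. Put

$$q_n=\mathbb E^{u_n}(g-\tilde g)^2(\Theta_1),\qquad\Sigma_n=\sum_{i<n}q_i.$$

We abbreviate $\tilde D^{u_n}$ to $\tilde D_n$, and similarly for other quantities.

**Lemma 2.** *There is $C_2=C_2(d,M,k)$ such that, for $n\le e^{1/\gamma^2}$,*

$$\sup\tilde D_n\le\sup\tilde D_0+C\gamma^2+\gamma^{-C_2}\Sigma_n,\tag{7}$$

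$$\sum_{i<n}\tilde A(u_i)\le\gamma^{-C_2}(1+\Sigma_n).\tag{8}$$

*Moreover, $V^{u_{n+1}}\le V^{u_n}$ everywhere, for all $n$.*

*Proof.* Let $F_i=V_i-\tilde V_i=\mathbb E^{u_i}_{t,x}(g-\tilde g)(\Theta_1)$. The process $F_i(t,\Theta_t)$ is a $\mathbb Q^{u_i}$-martingale, so Itô's isometry gives $\gamma\iint\rho^{u_i}|\nabla F_i|^2\le q_i$. Hence $f_i=\frac12\alpha_i|\nabla F_i|^2$ satisfies $\iint f_i\le\gamma^{-k-1}q_i$.

Let $v$ minimise $\tilde H_i$ on $\mathsf B_M$. Strong convexity of $H_i$ gives

$$\tilde H_i(\bar u_i)-\tilde H_i(v)\le-\tfrac12|\bar u_i-v|^2+|\nabla F_i|\,|\bar u_i-v|\le\tfrac12|\nabla F_i|^2 .$$

Since $u_{i+1}=(1-\alpha_i)u_i+\alpha_i\bar u_i$ and $\tilde H_i$ is convex, we get $\tilde H_i(u_{i+1})-\tilde H_i(u_i)\le f_i-\alpha_i\tilde a_i$. By (5), at every $(t,x)$,

$$\tilde D_{i+1}(t,x)-\tilde D_i(t,x)\le\mathbb E^{u_{i+1}}_{t,x}\int_t^1(f_i-\alpha_i\tilde a_i)\,dr.\tag{9}$$

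Taking $\tilde g=g$ makes $f_i=0$ and proves monotonicity.

For (7), drop the negative term in (9), average $x$ over a ball of radius $\gamma^3$, apply (K2), and sum over $i$. By (4), the average of $\tilde D_n$ differs from its value at the centre by at most $C\gamma^2$.

For (8), integrate (9) over $[0,1]\times\mathsf B_{1/\gamma+1}$ and sum over $i$. The left side telescopes, and $0\le\tilde D_i\le2M^2$. Treat the $f_i$ by (K2), covering the large ball with $\gamma^{-C}$ small ones. Treat the other term by (K3). This gives

$$\sum_{i<n}\int_{t_0}^1\!\int_{\mathsf B_{1/\gamma}}\alpha_i\tilde a_i\le\gamma^{-C}(1+\Sigma_n).\tag{10}$$

By (K1), $\alpha_i\ge\gamma^C\rho^{u_i}$ for $t\ge t_0$. Also $\mathbb Q^{u_i}(|\Theta_t|>1/\gamma)\le Ce^{-c/\gamma^3}$, so the region outside the ball contributes at most $1$ to the sum in (8). ∎

*Proof of Proposition 1.* When $\tilde g=g$, monotonicity and (10) hold for all $n$ and any weights in $[0,1]$. So some $i<n$ has $\iint_{\mathcal V}a_i\le\gamma^{-C}/n$, where $\mathcal V=[t_0,1]\times\mathsf B_{L+1}$. Since $|u^*|\le L$, Lemma 1 applies to this set. Monotonicity transfers the bound from $u_i$ to $u_n$. ∎

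## Appendix C Upper Bounds

Fix a landscape. The potential is radially nondecreasing outside $\mathsf B_L$, and $\mathcal Z\subset\mathsf B_L$. Local uniform convergence and quadratic growth give the Laplace bound

$$\limsup_{\gamma\to0}\gamma\ln\pi(F)\le\min U-\inf_FU\qquad\text{for closed }F.\tag{11}$$

Let $\Gamma$ be the set of $M$-Lipschitz paths starting at $0$. It is convex, and compact in the uniform norm. Fix $s>0$, $\delta\in(0,1)$ and $u\in\mathcal U$. For $\phi\in\Gamma$ and $\tau\in(0,1]$ define the action, the tube and its rate by

$$S(\phi,\tau)=\tfrac12\int_0^\tau|\dot\phi|^2dt+g_0(\phi_\tau),$$

$$\mathcal T(\phi,\tau)=\Big\{\sup_{t\le\tau}|\Theta_t-\phi_t|\le\delta\Big\},\qquad I(\phi,\tau)=-\gamma\ln\mathbb Q^u(\mathcal T(\phi,\tau)).$$

The straight path $\ell_x(t)=tx$ has $S(\ell_x,1)=U(x)$. We say that $(\psi,\tau')$ *follows* $(\phi,\tau)$ if $\tau'\le\tau+\delta$ and $|\psi-\phi|\le\delta$ on $[0,\min\{\tau,\tau'\}]$. Finally, the *visible set* is

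$$\mathcal V=\{(t,y):t\ge t_0,\ \rho^u_t(y)\ge e^{-(s-\delta)/\gamma}\}.$$

If $A(u)\le e^{-s/\gamma}$, then

$$\iint_{\mathcal V}a^u\le e^{-\delta/\gamma}.\tag{12}$$

**Lemma 3** (Propagation). *There is $C_1=C_1(d,M)\ge2$ such that the following holds for small $\gamma$, uniformly in the drift and the paths. Suppose $A(u)\le e^{-s/\gamma}$, $I(\phi,\tau)\le s-C_1\delta$, and $(\psi,\tau')$ follows $(\phi,\tau)$.*

*(a) The set $\mathcal V$ contains every $(t,y)$ with $t_0\le t\le\tau'$ and $|y-\psi_t|\le\delta\sqrt t$.*

*(b) If $\tau'=1$, or if $V^u\le V^{\mathbf 0}$ everywhere, then*

$$\min\{I(\psi,\tau'),\,s-\delta\}\le S(\psi,\tau')-J(u)+\delta .$$

*Proof.* (a) Suppose $t\ge\delta$. On $\mathcal T(\phi,\tau)$ we have $|\Theta_{t-\delta}-y|\le(M+3)\delta$. The Markov property and (6) give $\rho^u_t(y)\ge e^{-(I(\phi,\tau)+C\delta)/\gamma}$. If instead $t<\delta$, then $|y|^2/t\le C\delta$, and (6) from the origin gives $\rho_t^u(y)\ge e^{-C\delta/\gamma}$. As $I\ge0$, both bounds suffice once $C_1\ge C+1$.

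(b) Let $\mathbb S$ be the law that uses the drift $\dot\psi$ up to time $\tau'$ and the drift $u$ afterwards. Under either hypothesis, $V^u(\tau',\cdot)\le g_\gamma+L\sqrt{\gamma d}$. Therefore

$$J(\mathbb S)\le S(\psi,\tau')+o(1).\tag{13}$$

For $t\le\tau'$ the marginal of $\mathbb S$ is $\mathcal N(\psi_t,\gamma tI)$. Let $Z$ be a standard Gaussian vector. By (a) and (12),

$$\mathbb E_{\mathbb S}\int_{[t_0,\tau']}a^u\,dt\le\gamma^{-C}e^{-\delta/\gamma}+\frac C\gamma\Pr\big(|Z|>\delta/\sqrt\gamma\big)\le\gamma^2.\tag{14}$$

Write $\mathcal T=\mathcal T(\psi,\tau')$ and consider the mixture

$$\mathbb P=(1-\lambda)\mathbb Q^u+\lambda\mathbb S,\qquad\lambda=\max\{\mathbb Q^u(\mathcal T),\,e^{-(s-\delta)/\gamma}\}\in(0,1].$$

We bound $J(\mathbb P)$ from both sides.

*Mixing cannot gain much.* Adding the two Girsanov densities shows that $\mathbb P$ has drift

$$v_t=u+\vartheta_t(\dot\psi_t-u)\mathbf 1_{t\le\tau'},\qquad \vartheta_t=\lambda\,\frac{d\mathbb S}{d\mathbb P}\Big|_{\mathcal F_t}\in[0,1].$$

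In particular $|v|\le M$ and $\mathbb E_{\mathbb P}\vartheta_t=\lambda$. The difference $H^u(u)-H^u(v)$ vanishes after $\tau'$. It is at most $C\vartheta_t/\gamma$, which we use before $t_0$, and at most $a^u$, which we use on $[t_0,\tau']$. By (5), (14) and $A(u)\le\lambda e^{-\delta/\gamma}$,

$$J(u)-J(\mathbb P)\le C\lambda t_0/\gamma+A(u)+\lambda\gamma^2\le C\lambda\gamma^2.\tag{15}$$

*Mixing gains entropy.* We have the identity

$$(1-\lambda)J(u)+\lambda J(\mathbb S)-J(\mathbb P)=\gamma(1-\lambda)D_{\rm KL}(\mathbb Q^u\|\mathbb P)+\gamma\lambda D_{\rm KL}(\mathbb S\|\mathbb P).$$

Together with (15) it gives $\gamma D_{\rm KL}(\mathbb S\|\mathbb P)\le J(\mathbb S)-J(u)+C\gamma^2$.

Now $\mathbb S(\mathcal T)=1-o(1)$, $\mathbb P(\mathcal T)\le2\lambda$ and $\gamma\ln(1/\lambda)\le s$. So (2) gives $\gamma D_{\rm KL}(\mathbb S\|\mathbb P)\ge\gamma\ln(1/\lambda)-o(1)$. Since $\gamma\ln(1/\lambda)=\min\{I(\psi,\tau'),s-\delta\}$, the claim follows from (13). ∎

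The bound in (b) does not involve $I(\phi,\tau)$. Errors therefore do not accumulate when the lemma is iterated.

**Proposition 2.** *Let $s>0$ and let $u\in\mathcal U$ satisfy $A(u)\le e^{-s/\gamma}$. Then $D_{\rm KL}(\mathbb Q^u\|\mathbb Q^*)\le C\gamma$ for small $\gamma$ in each of the following cases.*

1. *$s>\Delta$.*
2. *$s>4R^2$ and $V^u\le V^{\mathbf 0}$ everywhere.*
3. *The drift is odd in $x$, $\mathcal Z=\{\pm z_0\}$, and every $x$ is joined to $\mathcal Z$ by a curve on which $U\le U(x)$.*

*Proof.* Put $R_\delta=\max\{|y|:U(y)\le U(0)+2\delta\}$. As $\delta\downarrow0$ this decreases to $R$, and $R\le2L$. In the three cases let $h$ be $\Delta$, $4R_\delta^2$ and $0$ respectively. Fix $\delta$ so small that $h+(C_1+3)\delta\le s$ and $R_\delta\le7L/3$.

*Step 1: a starting tube.* Under $\mathbb Q^u$ write $\Theta=\Phi+\sqrt\gamma B$, where $\Phi_t=\int_0^tu\,dr$ lies in $\Gamma$. Then $\mathbb E^uS(\Phi,1)=J(u)+o(1)$, and $S$ is bounded on $\Gamma$. Hence the event

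$$\{S(\Phi,1)\le J(u)+\delta,\ \ \|\Theta-\Phi\|_\infty\le\delta/2\}$$

has probability at least $c\delta$. Cover $\Gamma$ by finitely many sets of diameter at most $\delta/2$. Choose the set that carries the largest share of this event, and a path $\phi$ in it with $S(\phi,1)\le J(u)+\delta$. The tube around $\phi$ has probability bounded below independently of $\gamma$ and $u$. So $I(\phi,1)=o(1)$. The endpoint $x=\phi_1$ satisfies $U(x)\le S(\phi,1)\le J(u)+\delta$.

*Step 2: chains.* A *chain* is a finite sequence of pairs that starts at $(\phi,1)$, in which each pair follows its predecessor and has action at most $J(u)+h+2\delta$. Pairs with $\tau<1$ are permitted only in case 2. By Lemma 3(b) and induction, every pair in a chain has

$$I\le h+3\delta\le s-C_1\delta.$$

Any continuous family of pairs obeying the action bound can be discretised into a chain. We claim that

$$I(\ell_z,1)\le s-C_1\delta\quad\text{for all }z\in\mathcal Z.\tag{16}$$

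*Case 1.* Interpolate linearly from $\phi$ to $\ell_x$. The endpoint is fixed and the kinetic energy is convex, so the action stays at most $S(\phi,1)$. Next take a curve from $x$ to $z$ on which $U\le U(x)+\Delta+\delta$. Projecting it onto $\mathsf B_M$ does not increase $U$. Move through the paths $\ell_y$ with $y$ on the projected curve.

*Case 3.* The same construction reaches one of $\ell_{\pm z_0}$. The law $\mathbb Q^u$ is invariant under $\Theta\mapsto-\Theta$, so the two tubes have the same rate.

*Case 2.* Here $J(u)\le J(\mathbf 0)\le U(0)+\delta$, so $|x|\le R_\delta$. Also $|z|\le\min\{R,L\}$. Let $\zeta$ be the broken line that visits $0$, $z$ and $x$ at times $0$, $\frac13$ and $1$. Its speed is at most $5L\le M$, and

$$S(\zeta,1)=U(x)+\tfrac14|3z-x|^2\le U(x)+4R_\delta^2.$$

Interpolate linearly from $\phi$ to $\zeta$, using convexity as before. Now put $\psi^\tau_t=z\min\{t/\tau,1\}$. The pair $(\psi^{1/3},\frac13)$ follows $(\zeta,1)$, because the two paths agree up to time $\frac13$. Let $\tau$ increase from $\frac13$ to $1$. Along this family

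$$S(\psi^\tau,\tau)=U(z)+\frac{1-\tau}{2\tau}|z|^2\le U(x)+R^2,$$

and it ends at $(\ell_z,1)$. This proves (16).

*Step 3: the optimal process is visible.* Each pair follows itself. By (16) and Lemma 3(a), $\mathcal V$ contains every $(t,y)$ with $t\ge t_0$ and $|y-tz|\le\delta\sqrt t$ for some $z\in\mathcal Z$. Under $\mathbb Q^*$,

$$\Theta_t\overset{d}=t\Theta_1+\sqrt{\gamma t(1-t)}\,Z,$$

with $\Theta_1\sim\pi$ independent of the standard Gaussian $Z$. By (11), outside an event of exponentially small probability, $\Theta_1$ is within $\delta/2$ of $\mathcal Z$ and $\sqrt\gamma|Z|\le\delta/2$. Then $(t,\Theta_t)\in\mathcal V$. Lemma 1 and (12) finish the proof. ∎

*Proof of Theorems 1(i) and 3.* Let $0<s'<s$. Apply (8) with $\tilde g=g$ and $n=\lceil e^{s/\gamma}\rceil$. Some $i<n$ has $A(u_i)\le e^{-s'/\gamma}$.

If $s'>\Delta$, case 1 of Proposition 2 applies to $u_i$. If $u_0=\mathbf 0$, then $V^{u_i}\le V^{\mathbf 0}$ by Lemma 2, so case 2 applies when $s'>4R^2$. In both cases the resulting bound persists for all later iterates, because $J(u_n)$ is nonincreasing. ∎

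*Proof of Theorem 4(i).* Under $\mathbb Q^u$, Girsanov's theorem and Itô's formula for $V^u$ give

$$\gamma\ln\frac{d\mathbb Q^u}{d\mathbb Q^*}=J(u)-J(u^*)+\sqrt\gamma\int_0^1(u+\nabla V^u)\cdot dB_t .$$

Since $a^u\le\frac12|u+\nabla V^u|^2$, we obtain $A(u)\le\frac\gamma2\mathcal L(u)$. Apply case 1 of Proposition 2. ∎

## Appendix D Lower Bounds

The next lemma shows that a drift can inflate the probability of a rare event only at the price of a much larger Bellman residual. Its second step is the classical Khasminskii, or John–Nirenberg, iteration (see Kazamaki, 1994).

**Lemma 4.** *Let $u\in\mathcal U$ satisfy $\sup\tilde D^u\le\gamma K'$ with $K'\ge1$. For every Borel $w:\mathbb R^d\to[0,1]$, every $\theta\in(0,1)$ and every integer $j\ge0$,*

$$\mathbb E^uw(\Theta_1)\le e^{(2+2K'j)/\theta}(\mathbb E_{\tilde\pi}w)^{1-\theta}+2^{1-j}e^{4K'}\gamma^{-1}\tilde A(u).$$

*Proof.* Write $D=\tilde D^u$, $\xi=u-\tilde u^*$ and $\mathcal E_t=\frac1{2\gamma}\int_0^t|\xi|^2dr$.

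*Step 1: the mean error.* Since $\tilde u^*$ takes values in $\mathsf B_M$,

$$\tilde a^u\ge\tilde H^u(u)-\tilde H^u(\tilde u^*)=\tfrac12|\xi|^2+\xi\cdot\nabla D\ge\tfrac14|\xi|^2-|\nabla D|^2.$$

Put $\kappa=4/\gamma$. By (3), the drift of $e^{\kappa D(t,\Theta_t)}$ under $\mathbb Q^u$ is

$$\kappa e^{\kappa D}\big(2|\nabla D|^2-\tfrac12|\xi|^2\big)\ge-2\kappa e^{4K'}\tilde a^u.$$

This process equals $1$ at time $1$. Integrating over $[t_0,1]$ and using $e^y-1\ge y$ gives

$$\mathbb E^uD(t_0,\Theta_{t_0})\le2e^{4K'}\tilde A(u).$$

*Step 2: its tail.* We have $\mathcal E_{t_0}\le2M^2\gamma^2\le1$. Markov's inequality and Step 1 therefore give $\mathbb Q^u(\mathcal E_1\ge2)\le2e^{4K'}\gamma^{-1}\tilde A(u)$.

At any stopping time $\sigma\le1$, the expected remaining increase of $\mathcal E$ is $D(\sigma,\Theta_\sigma)/\gamma\le K'$. A further increase of $2K'$ thus has conditional probability at most $\frac12$. With $r=2+2K'j$, it follows that

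$$\mathbb Q^u(\mathcal E_1\ge r)\le2^{1-j}e^{4K'}\gamma^{-1}\tilde A(u).$$

*Step 3: change of measure.* We have $d\mathbb Q^u/d\tilde{\mathbb Q}^*=e^{\mathcal M_1-\mathcal E_1}$, where $\mathcal M$ is a $\tilde{\mathbb Q}^*$-martingale with quadratic variation $2\mathcal E$. For $p=1/\theta$, the variable $e^{p\mathcal M_1-p^2\mathcal E_1}$ has mean one. So the $p$-th moment of the density on $\{\mathcal E_1\le r\}$ is at most $e^{p^2r}$. Hölder's inequality gives

$$\mathbb E^u[w(\Theta_1);\,\mathcal E_1\le r]\le e^{r/\theta}(\mathbb E_{\tilde\pi}w)^{1-\theta}.$$

Add the bound from Step 2. ∎

*Proof of Theorem 2.* Let $w=\min\{1,(g-\tilde g)^2\}$. The measure $\tilde\pi$ gives $\mathsf B_{M+1}$ mass at least $\frac12$, so $|g-\tilde g|<1$ somewhere in that ball. Hence $|g-\tilde g|(x)\le C(1+|x|)$. Splitting at $|\Theta_1|=1/\gamma$ and using $\Lambda\le\gamma^{-2}$,

$$q_i\le\gamma^{-3}\big(\mathbb E^{u_i}w(\Theta_1)+e^{-\Lambda}\big).$$

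Set $K'=K+1$, $\theta=\delta/4$, $j=\lfloor\theta^2\Lambda/(4K')\rfloor$ and $m=2C_2+2$. If $C_0$ is large enough, the lower bound on $\Lambda$ ensures that

$$2+2K'j\le\theta^2\Lambda,\qquad2^{1-j}e^{4K'}\le\gamma^{m+4},\qquad e^{-\delta\Lambda/2}\le\gamma^{m+4}.$$

We prove by induction that $\sup\tilde D_n\le\gamma K'$ for $n\le e^{(1-\delta)\Lambda}$. This holds at $n=0$. Suppose it holds for all $i<n$. Lemma 4 gives

$$q_i\le\gamma^{-4}e^{-(1-\delta/2)\Lambda}+\gamma^m\tilde A(u_i),\qquad i<n.$$

Summing and applying (8),

$$\Sigma_n\le\gamma^m+\gamma^{m-C_2}(1+\Sigma_n).$$

Since $\Sigma_n$ is finite, $\Sigma_n\le4\gamma^{m-C_2}$. Now (7) yields $\sup\tilde D_n\le\gamma K+C\gamma^2\le\gamma K'$, which closes the induction. Finally, $D_{\rm KL}(\mathbb Q^{u_n}\|\tilde{\mathbb Q}^*)=\tilde D_n(0,0)/\gamma$. ∎

*Proof of Theorems 1(ii) and 4(ii).* Choose $s<h'<h<\Delta$. There are $x_0$ and $z\in\mathcal Z$ with $b(x_0,z)>\beta:=U(x_0)+h$. These two points lie in different components of $\{U<\beta\}$, and $U\le\beta-h$ at both. For each $\gamma$, let $\Omega$ be one of the two components with $\pi(\Omega)\le\frac12$.

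We first locate this sublevel set. Moving radially from $x_0$ into $\mathsf B_L$ and then straight to $z$ shows that $b(x_0,z)\le\max\{U(x_0),U(0)+\frac32L^2\}$. Hence $\beta<U(0)+\frac32L^2$. Since $U(x)\ge U(0)+\frac12|x|^2-L|x|$, we get $\{U<\beta\}\subset\mathsf B_{3L}$.

It follows that $\chi=(\beta-U)_+\mathbf 1_{\Omega^c}$ is bounded and $4L$-Lipschitz. So $\tilde g=g_\gamma+\chi$ is $M$-Lipschitz and agrees with $g_\gamma$ on $\Omega$. Its limiting potential $U+\chi$ is at least $\beta$ outside $\Omega$. The Laplace bound (11) for this potential, applied to both possible choices of $\Omega$, gives $\tilde\pi(\Omega^c)\le e^{-h'/\gamma}$.

Apply Theorem 2 with $u_0=\tilde u^*$, $K=1$, $\Lambda=h'/\gamma$ and $\delta$ such that $(1-\delta)h'\ge s$. By (2), for $n\le e^{s/\gamma}$,

$$\mathbb Q^{u_n}(\Theta_1\notin\Omega)\le(2+\ln2)\gamma/h',$$

whereas $\pi(\Omega^c)\ge\frac12$. This proves Theorem 1(ii). The limit in Theorem 1 follows from (i), (ii) and Pinsker's inequality.

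For Theorem 4(ii) take $u=\tilde u^*$. Its log density relative to $\mathbb Q^*$ is $-\chi(\Theta_1)/\gamma$ plus a constant. Hence $\mathcal L(u)\le C\gamma^{-2}e^{-h'/\gamma}\le e^{-s/\gamma}$. ∎

*Proof of Corollary 1.* Let $\Omega$ be one of the two components with $\pi(\Omega)\le\frac12$. Put $\tilde f=f+(\beta-f)_+\mathbf 1_{\Omega^c}$, which is $2L$-Lipschitz. For $s<h'<h$ and large $N$, the corresponding posterior satisfies $\tilde\pi(\Omega^c)\le e^{-h'N}$.

Divide positions and drifts by $2NL$, and costs by $(2NL)^2$. The iteration becomes (1) with $M=1$, $\gamma=(2NL)^{-2}$ and learning rate $\eta(2NL)^{-d}$, which lies between two fixed powers of $\gamma$. Both costs become $1$-Lipschitz. Apply Theorem 2 with $u_0=\tilde u^*$, $K=1$ and $\Lambda=h'N$, and conclude by (2) as above. ∎

## Appendix E Gaussian Mixtures

*Proof of Corollary 2.* For a mixture of laws $\mathcal N(m_i,\gamma)$, the cost $g_\gamma=-\gamma\ln(d\pi/d\mathcal N(0,\gamma))$ has Lipschitz constant at most $\max_i|m_i|$. Both targets are therefore landscapes with $L=1$.

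(i) Here $U(x)=\frac12(|x|-1)^2$. The cost is even, so every iterate from $\mathbf 0$ is odd in $x$. Case 3 of Proposition 2 applies for every $s>0$. The proof of Theorem 1(i) then gives $T_\gamma(\mathbf 0)=e^{o(1/\gamma)}$.

(ii) Here $U(x)=\frac12\min\{x^2,(|x|-1)^2\}$ and $\Delta=\frac18$. Theorem 1(i) gives the upper bound.

For the lower bound take $\tilde g=-\gamma\ln\big(\frac12\,d\pi_{\rm in}/d\mathcal N(0,\gamma)\big)$, so that $\tilde\pi=\pi_{\rm in}$. Then $|\tilde u^*|\le a\sqrt\gamma$. The zero drift therefore meets the hypothesis of Theorem 2 with $K=\max\{1,a^2/2\}$. Moreover $\tilde g-g_\gamma=\gamma\ln(1+\pi_{\rm out}/\pi_{\rm in})$, and so

$$\mathbb E_{\tilde\pi}\min\{1,(g_\gamma-\tilde g)^2\}\le\int\sqrt{\pi_{\rm in}\pi_{\rm out}}\,dx\le2\exp\Big(-\frac{(1-a\sqrt\gamma)^2}{8\gamma}\Big).$$

For each $s<\frac18$, Theorem 2 gives $D_{\rm KL}(\mathbb Q^{u_n}\|\tilde{\mathbb Q}^*)\le K+1$ for all $n\le e^{s/\gamma}$. Since $\pi_{\rm in}(|x|>\frac12)\le e^{-c/\gamma}$, inequality (2) shows that $\mathbb Q^{u_n}(|\Theta_1|>\frac12)=O(\gamma)$. The target gives this set mass $\frac12-o(1)$. By Pinsker's inequality, $T_\gamma(\mathbf 0)>e^{s/\gamma}$. ∎

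## References

Agarwal, A., Kakade, S. M., Lee, J. D. and Mahajan, G. (2021). On the theory of policy gradient methods: optimality, approximation, and distribution shift. *Journal of Machine Learning Research* 22.

Aronson, D. G. (1968). Non-negative solutions of linear parabolic equations. *Annali della Scuola Normale Superiore di Pisa* 22.

Chatterjee, S. and Diaconis, P. (2018). The sample size required in importance sampling. *Annals of Applied Probability* 28.

Dai Pra, P. (1991). A stochastic control approach to reciprocal diffusion processes. *Applied Mathematics and Optimization* 23.

Del Bono, L. M., Biroli, G., Charbonneau, P. and Gabrié, M. (2026). Critical slowing down in training diffusion models. arXiv:2605.12597.

He, J., Du, Y., Vargas, F., Zhang, D., Padhy, S., OuYang, R., Gomes, C. and Hernández-Lobato, J. M. (2025). No trick, no treat: pursuits and challenges towards simulation-free training of neural samplers. arXiv:2502.06685.

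Holley, R., Kusuoka, S. and Stroock, D. (1989). Asymptotics of the spectral gap with applications to the theory of simulated annealing. *Journal of Functional Analysis* 83.

Kakade, S. and Langford, J. (2002). Approximately optimal approximate reinforcement learning. *ICML*.

Kazamaki, N. (1994). *Continuous Exponential Martingales and BMO*. Springer.

Krylov, N. V. (1980). *Controlled Diffusion Processes*. Springer.

Li, G., Wei, Y., Chi, Y. and Chen, Y. (2023). Softmax policy gradient methods can take exponential time to converge. *Mathematical Programming* 201.

Miclo, L. (1992). Recuit simulé sur $\mathbb R^n$. Étude de l'évolution de l'énergie libre. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques* 28.

Nüsken, N. and Richter, L. (2021). Solving high-dimensional Hamilton–Jacobi–Bellman PDEs using neural networks: perspectives from the theory of controlled diffusions and measures on path space. *Partial Differential Equations and Applications* 2.

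Soletskyi, R., Gabrié, M. and Loureiro, B. (2024). A theoretical perspective on mode collapse in variational inference. arXiv:2410.13300.

Tzen, B. and Raginsky, M. (2019). Theoretical guarantees for sampling and inference in generative models with latent diffusions. *COLT*.

Vargas, F., Ovsianas, A., Fernandes, D., Girolami, M., Lawrence, N. D. and Nüsken, N. (2021). Bayesian learning via neural Schrödinger–Föllmer flows. arXiv:2111.10510.

Zhang, Q. and Chen, Y. (2022). Path integral sampler: a stochastic control approach for sampling. *ICLR*.

Zhou, M. and Lu, J. (2023). A policy gradient framework for stochastic optimal control problems with global convergence guarantee. arXiv:2302.05816.
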